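# Exact and Asymptotically Optimal Confidence Regions for Partially Observed Closed-Loop Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs distribution-free confidence regions for linear state-space systems whose state is hidden and which are disturbed by both process and measurement noise. The coverage probability equals the prescribed level for every sample size. This requires only independent, symmetric noises: the controller may be unknown, and no stability, moments or external excitation are needed. In stationary linear loops the regions and their closed-form outer ellipsoids converge to the ellipsoid of the optimal instrumental variable estimate. For Gaussian data, we prove that no distribution-free method has a smaller limiting volume. If the excitation is recorded as a reference signal, the limit is the Cramér–Rao ellipsoid of the prediction error method. Otherwise it can be arbitrarily larger, and the loss is unavoidable.

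**Keywords:** closed-loop identification, partial observations, distribution-free methods, instrumental variables, information bounds

## 1. Introduction

An identified model can support a robust design only if its accuracy is known. The classical measure of accuracy is the confidence ellipsoid of the prediction error method (PEM) [1]. It is efficient for Gaussian data, but its confidence level is correct only in the limit.

The Sign-Perturbed Sums (SPS) method [2] attains a prescribed level *exactly*, for any sample size, when the noises are independent and symmetric. It has been extended to general linear systems [3], to loops with a modelled controller [4], and to instrumental variables (IVs) [5]. Finite sample size bounds are known for linear regression [6]. For open-loop ARX systems, the regions are asymptotically contained in marginally inflated classical ellipsoids [7].

Szentpéteri and Csáji [8] developed a matrix-variate version, MIV-SPS, for closed-loop state-space models. It needs exact measurements of the state and instruments that are independent of the whole noise sequence. They left *partially observed* systems as an open direction.

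The difficulty is that SPS reconstructs the noise from the data. Behind a noisy sensor, even the true model cannot separate process noise from measurement noise. The innovations form does not help, since Kalman innovations of non-Gaussian noises are in general only uncorrelated. The closest finite sample methods avoid the problem by randomizing an open-loop input [9] or, for errors-in-variables systems, by Gaussianity assumptions [10, 11]. To our knowledge, neither an exact and efficient construction nor the best achievable size was known for hidden states under unknown feedback.

The paper makes four *contributions*:

1. A method called *Delayed Clipped Sums* (DCS) is introduced. It has *exact coverage* for multivariable partially observed systems under arbitrary causal output feedback.
2. Its regions are *strongly consistent* and asymptotically coincide with the optimal IV ellipsoid. This is the *Cramér–Rao ellipsoid* when the excitation is recorded. A closed-form *outer ellipsoid* has the same limit.
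3. A *matching lower bound*, including the constant, is proved for all distribution-free methods. It determines how much of the accuracy of PEM can be guaranteed when the controller and the noise laws are unknown.
4. Two *obstructions* are established. The data record has no nontrivial distribution-preserving perturbation, and exactness is possible only trivially if the noises are merely conditionally symmetric.

Several ingredients come from elsewhere. Reproducing a Gaussian test by sequential betting goes back at least to [12]. Martinez-Taboada and Ramdas [13, 14] used it to obtain efficient confidence sets for means, and [14] uses a pilot sample and a Gaussian potential with a realized variance budget, as we do. Those results assume one-step martingale structure and a known range or moment bound, and they give coverage at least equal to the nominal level. Here the residuals overlap in time, no bound is known, and the coverage is exact.

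Optimal instruments for moving-average errors, and their relation to Gaussian likelihood, are classical [15, 16, 17]. Lemma 1 is a version of that theory. What is new in the lower bound is that the IV information constrains *every* distribution-free method. Its proof hides one variable inside another, in the spirit of Shah and Peters [18].

Section 2 describes the problem and Section 3 defines the information matrix. Section 4 presents DCS, Section 5 its guarantees, and Section 6 the outer ellipsoid. Section 7 gives an example and Section 8 concludes. The proofs are in the appendices.

## 2. Problem Setting

### 2.1. Partially Observed State-Space Model

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with $(A,C)$ observable and with dimensions $d_x,d_u,d_y$. The data are $(y_k,u_k,r_k)$ for $k=0,\dots,n$. Here $r_k$ is a recorded exogenous reference signal, which may be absent. We seek a region that contains the true system with a given probability $p\in(0,1)$.

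### 2.2. Regression Formulation

Fix integers $\nu_1,\dots,\nu_{d_y}\ge0$ with sum $d_x$ and maximum $\nu$. Let $z$ be the backward shift. A polynomial matrix with $d_y$ rows is called *short* if its $i$th row has degree at most $\nu_i$.

The model class is given by two short matrices
$$\mathcal A_\theta(z)=\sum_{l=0}^{\nu}\mathcal A_lz^l,\qquad \mathcal B_\theta(z)=\sum_{l=1}^{\nu}\mathcal B_lz^l ,$$
which are affine in $\theta\in\mathbb R^d$, with $\mathcal A_0$ unit lower triangular. The state has coordinates $x^{i,l}$, $1\le l\le\nu_i$, and we put $x^{i,\nu_i+1}\doteq0$. The matrices in (1) are defined by
$$(\mathcal A_0Cx)_i=x^{i,1},\qquad (Ax+Bu)^{i,l}=x^{i,l+1}-(\mathcal A_lCx)_i+(\mathcal B_lu)_i. \tag{2}$$

This loses no generality. Every observable system is similar to one of the form (2), with $\{\nu_i\}$ its observability indices, and the echelon form provides an affine parametrization in which $\theta$ is unique [19, 20]. We take the indices as given and denote the true parameter by $\theta^*$.

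For $k\ge\nu$ define the residuals
$$\varepsilon_k(\theta)\doteq\mathcal A_\theta(z)y_k-\mathcal B_\theta(z)u_k=Y_k-\Phi_k\theta,$$
where $Y_k\in\mathbb R^{d_y}$ and $\Phi_k\in\mathbb R^{d_y\times d}$ are computed from the data. Write $\varepsilon_k\doteq\varepsilon_k(\theta^*)$. Eliminating the state from (1) and (2) gives
$$\varepsilon_{k,i}=\big(\mathcal A_{\theta^*}(z)v_k\big)_i+\sum_{l=1}^{\nu_i}w_{k-l}^{i,l}. \tag{3}$$

### 2.3. Core Assumptions

**A1.** *The vectors $\xi_k\doteq(w_k,v_k)$ are independent, and each $\xi_k$ has the same distribution as $-\xi_k$.*

This is the noise assumption of [8], applied to the pair of noises. The coordinates may be dependent, the distributions may vary in time, and no moments are required.

**A2.** *There is a $\sigma$-algebra $\mathcal G$, independent of $\{\xi_k\}_{k\ge0}$, such that $x_0$ and all $r_j$ are $\mathcal G$-measurable and each $u_k$ is measurable with respect to $\sigma(\mathcal G,y_0,\dots,y_k)$.*

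Thus the controller may be nonlinear, adaptive, randomized and unknown, and it need not stabilize the plant.

Let $\mathcal F_k\doteq\sigma(\mathcal G,\xi_0,\dots,\xi_k)$. By (3), $\varepsilon_{k,i}$ is linear in $\xi_{k-\nu_i},\dots,\xi_k$. Hence
$$\varepsilon_{k,i}\ \text{ is symmetric about zero and independent of }\ \mathcal F_{k-\nu_i-1}. \tag{4}$$

## 3. Instrumental Variables and Information

### 3.1. Stationary Linear Loops

The *size* of a region will be studied under a further assumption, which plays no role in its coverage.

**A3.** *The loop runs over $k\in\mathbb Z$ and has the following properties.*

*(a) The $\xi_k$ are i.i.d. with finite fourth moments, and the spectral density of $\{\varepsilon_k\}$ is positive definite at every frequency.*

*(b) The input obeys $\mathcal R(z)u_k=\mathcal S(z)y_k+\eta_k$, where $\mathcal R,\mathcal S$ are polynomial matrices with $\mathcal R(0)=I$ and*
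$$\det\begin{bmatrix}\mathcal A_{\theta^*}(z)&-\mathcal B_{\theta^*}(z)\\-\mathcal S(z)&\mathcal R(z)\end{bmatrix}\ne0\quad\text{for }|z|\le1 .$$
*The process $(y_k,u_k)$ is the stationary solution.*

*(c) The process $(\eta_k,r_k)$ is the output of a stable rational filter. Its driving sequence is i.i.d., centred, independent of the noise, and has finite fourth moments.*

The plant itself may be unstable, and the user knows none of $\mathcal R,\mathcal S,\eta$. We say that the *excitation is recorded* if $\eta_k$ lies in the closed linear span of $\{r_j\}$. Examples are $u_k=Fy_k+Gr_k$, the analogue of the feedback in [8], and loops with $\eta=0$.

### 3.2. Optimal Instruments

Let $\mathcal H_k$ be the closed span in $L^2$ of the coordinates of $y_j,u_j$ for $j\le k$ and of $r_j$ for all $j$. An *instrument* is a random vector $\psi=\psi_0$ whose $i$th coordinate lies in $\mathcal H_{-\nu_i-1}$, for $i=1,\dots,d_y$. Its time shifts are denoted by $\psi_k$. Put
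$$\sigma^2(\psi)\doteq\sum_{|l|\le\nu}\mathbb E\big[(\psi_0^{\rm T}\varepsilon_0)(\psi_l^{\rm T}\varepsilon_l)\big],$$
and define the *IV information* $\mathcal I$ by
$$\delta^{\rm T}\mathcal I\delta\doteq\sup_\psi\big\{2\,\mathbb E[\psi_0^{\rm T}\Phi_0\delta]-\sigma^2(\psi)\big\},\qquad\delta\in\mathbb R^d. \tag{5}$$

By spectral factorization [20], A3(a) gives $\varepsilon_k=\mathcal C(z)e_k$. Here $\{e_k\}$ is uncorrelated with unit covariance, and the polynomial matrix $\mathcal C$ is nonsingular on $|z|\le1$. Since $\mathcal C_l=\mathbb E[\varepsilon_0e_{-l}^{\rm T}]$, equation (3) shows that $\mathcal C$ is short.

Let $\mathcal D_k$ be the closed span of $\eta_j$ for $j\le k$ and of all $r_j$. Let the coordinates of $f_0$ be an orthonormal basis of $\mathcal D_0\ominus\mathcal D_{-1}$, and let $f_k$ be its shifts. By A3(b,c),
$$\mathcal H_k=\overline{\rm span}\{e_j:j\le k\}\oplus\mathcal D_k .$$
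So $\zeta_k\doteq(e_k,f_k)$ is an orthonormal basis of $\mathcal H_k\ominus\mathcal H_{k-1}$. If the excitation is recorded, then $f_k$ is absent.

**Lemma 1.** *Under A1–A3, formula (5) defines a positive semidefinite matrix, and $\delta^{\rm T}\mathcal I\delta$ is the minimum of $\mathbb E\|\mu_0\|^2$ over all $\mu_0\in\mathcal H_{-1}^{d_y}$ such that*
$$\mathcal C(z)\mu_k=\Phi_k\delta+\mathcal N_e(z)e_k+\mathcal N_f(z)f_k \tag{6}$$
*for some short $\mathcal N_e,\mathcal N_f$. The minimizer $\mu^\delta$ and its matrices $\mathcal N_e,\mathcal N_f$ are linear in $\delta$, and $\mathcal N_f(0)=0$.*

### 3.3. Relation to the Cramér–Rao Bound

PEM uses the innovations form $\varepsilon_k(\theta)=\mathcal K(z)\tilde e_k$, where $\mathcal K$ is short and $\mathcal K(0)=\mathcal A_0$. The other coefficients of $\mathcal K$ represent the unknown Kalman gain. At the true system, $\tilde e_k=\mathcal A_0^{-1}\mathcal C_0e_k$.

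Let $\dot e_k$ be the derivative of $\tilde e_k$ in the direction $(\delta,\dot{\mathcal K})$, and put $\mu_k=-\mathcal C_0^{-1}\mathcal A_0\dot e_k$. The Gaussian Fisher information in this direction is $\mathbb E\|\mu_0\|^2$ [1]. Differentiation gives
$$\mathcal C\mu=\Phi\delta+\dot{\mathcal K}\tilde e,$$
and the constraint on $\mathcal K(0)$ is equivalent to $\mu_0\in\mathcal H_{-1}^{d_y}$.

Eliminating the gain means minimizing over $\dot{\mathcal K}$. The Cramér–Rao information $\mathcal I_{\rm CR}$ for $\theta$ is therefore the minimum in Lemma 1 under the extra constraint $\mathcal N_f=0$. Consequently,
$$\mathcal I\preceq\mathcal I_{\rm CR},\quad\text{with equality if the excitation is recorded.} \tag{7}$$

## 4. Delayed Clipped Sums

### 4.1. Two Obstructions

**Proposition 1.** *Consider the scalar system $x_{k+1}=ax_k+w_k$, $y_k=x_k+v_k$, with $a$ fixed, and let $y=(y_0,\dots,y_n)$.*

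*(a) Let $x_0=0$. If a randomized transformation of $y$ preserves its distribution for all noises satisfying A1, then it maps every $y$ to $y$ or $-y$ almost surely.*

*(b) Suppose a randomized region covers $a$ with probability exactly $p$ for every $x_0$ and every noise sequence in which $\xi_k$ is symmetric conditionally on $\xi_0,\dots,\xi_{k-1}$. Then, given any data $y$, the region contains $a$ with probability $p$.*

Part (a) excludes SPS-type perturbations of the whole record. Part (b) contrasts with exact sign tests for observable errors, which tolerate such dependence [21]. Property (4) is what remains available.

### 4.2. Intuitive Idea of the Construction

We look for a statistic $P_n(\theta)\in[0,1]$ with $\mathbb EP_n(\theta^*)=p$. Accepting $\theta$ when $P_n(\theta)$ exceeds an independent uniform variable then gives exact coverage.

Think of $P_n$ as the final capital of a gambler who starts with $p$ and bets on the residuals. By (4), a bet is fair if its stake is fixed early enough. By symmetry, it stays fair when the payoff is clipped, and clipping keeps the capital in $[0,1]$.

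The stakes should drive the capital close to $1$ inside the IV ellipsoid and close to $0$ outside it. As in [12–14], we use the gradient of the Gaussian probability that the IV sum ends in a ball.

Here the gradient has to be evaluated $\nu+1$ steps in advance. Its being out of date produces cross-products of summands at most $\nu$ steps apart. These are precisely the terms that turn a sum of squares into the long-run covariance of the IV sum (Lemma 2). Thus overlapping residuals need not be discarded.

### 4.3. Formal Confidence Region Construction

Set
$$L=\lceil\log(n+2)\rceil,\qquad n_0=\lceil\sqrt n\,\rceil,\qquad\varrho=n^{-1/8},\qquad\kappa=\frac{\min\{p,1-p\}}{2L}.$$
The pilot times are $K_0=\{L+\nu<k\le L+\nu+n_0\}$. The main times are $K=\{L+2\nu+n_0<k\le n-L\}$, and $N\doteq|K|$.

Let the column $Z_{k,i}$ stack $y_{k-\nu_i-j},u_{k-\nu_i-j}$ for $1\le j\le L$ and $r_{k+j}$ for $|j|\le L$. Put $Z_k\doteq\operatorname{blockdiag}(Z_{k,1},\dots,Z_{k,d_y})$.

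Let $\gamma$ be standard normal in $\mathbb R^d$. For symmetric $V\preceq(1+\kappa)I$ and $s\in\mathbb R^d$ define
$$g(V,s)\doteq\kappa+(1-2\kappa)\,\mathbb P\Big(\big\|s+((1+2\kappa)I-V)^{1/2}\gamma\big\|\le c\Big),$$
where $c$ is chosen so that $g(0,0)=p$. Gradients of $g$ are taken in $s$. We write $[x]_\beta\doteq\max\{-\beta,\min\{x,\beta\}\}$.

**Algorithm 1 (DCS: Initialization).**

1. Compute $\hat G=n_0^{-1}\sum_{K_0}Z_k\Phi_k$ and the pilot estimate $\tilde\theta=\hat G^\dagger n_0^{-1}\sum_{K_0}Z_kY_k$.
2. With $\tilde m_k=Z_k\varepsilon_k(\tilde\theta)$, compute
$$\hat\Omega=\frac1{n_0}\sum_{j,k\in K_0,\ |j-k|\le\nu}\tilde m_j\tilde m_k^{\rm T},\qquad\hat W=(\hat\Omega+L^{-1}I)^{-1}\hat G.$$
3. For $k\in K$ put $\Psi_k=(N\hat W^{\rm T}\hat\Omega\hat W)^{-1/2}\hat W^{\rm T}Z_k$, with columns $\Psi_{k,i}$. If $K$ is empty or one of these expressions is undefined, put $\Psi_k=0$ and $\tilde\theta=0$.
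4. Draw $U$ uniformly from $(0,1)$, independently of everything else. The same $U$ is used for all $\theta$ and $n$.

**Algorithm 2 (DCS: Indicator$(\theta)$).**

1. Let $t=\min\{1,\varrho/\|\theta-\tilde\theta\|\}$. Put $X_{k,i}=t\,\Psi_{k,i}\varepsilon_{k,i}(\theta)$ for $k\in K$, and $X_{k,i}=0$ otherwise.
2. With $X_k=\sum_iX_{k,i}$, compute
$$S_k=\sum_{j\le k}X_j,\qquad V_k=\sum_{j,l\le k,\ |j-l|\le\nu}X_jX_l^{\rm T}.$$
3. Put $\lambda_k=\nabla g(V_k,S_k)$ if $V_k\preceq(1+\kappa)I$, and $\lambda_k=0$ otherwise.
4. Starting from $P_k=p$ for $k\le0$, iterate
$$P_k=P_{k-1}+\sum_{i=1}^{d_y}\big[\lambda_{k-\nu-1}^{\rm T}X_{k,i}\big]_{\beta_{k-\nu-1}},\qquad\beta_k=\frac{\min\{P_k,1-P_k\}}{4d_y(\nu+1)}. \tag{8}$$
5. Return 1 if $U\le P_n$, and 0 otherwise.

The confidence region is $\Upsilon_n\doteq\{\theta:\text{Indicator}(\theta)=1\}$. The factor $t$ keeps distant parameters from exhausting the variance budget in Step 3.

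The associated IV estimate and ellipsoids are
$$J\doteq\sum_{k\in K}\Psi_k\Phi_k,\qquad\hat\theta\doteq J^{-1}\sum_{k\in K}\Psi_kY_k,\qquad\mathcal E_n(s)\doteq\{\theta:\|J(\theta-\hat\theta)\|\le s\}.$$

## 5. Theoretical Guarantees

### 5.1. Exact Coverage Probability

**Theorem 1.** *Under A1 and A2, $\mathbb P(\theta^*\in\Upsilon_n)=p$ for every $n\ge1$.*

The proof is in Appendix B. The instruments are learned from the same trajectory, and no rank condition is needed.

### 5.2. Strong Consistency and Asymptotic Shape

Define $c_p$ by $\mathbb P(\|\gamma\|\le c_p)=p$, and put
$$\mathcal V^*\doteq\operatorname{vol}\{h\in\mathbb R^d:h^{\rm T}\mathcal Ih\le c_p^2\}\in(0,\infty].$$

**A4.** *The matrix $\mathcal I$ is positive definite.*

**Theorem 2.** *Under A1–A4, almost surely, $\hat\theta\to\theta^*$, $J^{\rm T}J/n\to\mathcal I$, and for all $s_1<c_p<s_2$,*
$$\mathcal E_n(s_1)\subseteq\Upsilon_n\subseteq\mathcal E_n(s_2)\quad\text{for all large }n.$$
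*In particular, almost surely,*
$$\sup_{\theta\in\Upsilon_n}\|\theta-\theta^*\|\to0,\qquad n^{d/2}\operatorname{vol}(\Upsilon_n)\to\mathcal V^* .$$
*Moreover, $\sqrt n(\hat\theta-\theta^*)$ is asymptotically normal with mean zero and covariance $\mathcal I^{-1}$.*

The proof is in Appendix D. The inclusions hold in all of $\mathbb R^d$, with no restriction to a compact set or to stable models. By (7), if the excitation is recorded, the limit is the Cramér–Rao ellipsoid of the Gaussian model with the same second moments.

### 5.3. Optimality

Call a jointly measurable, possibly randomized method *distribution-free* if it covers the true parameter with probability at least $p$ for every $n$, every true parameter, and all noises and controllers satisfying A1 and A2.

**Theorem 3.** *Let $\Upsilon_n'$ be the regions of any distribution-free method. Suppose the data satisfy A1–A3, with Gaussian noise and Gaussian $(\eta,r)$. If $\mathcal V$ is a finite constant such that*
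$$\mathbb P\big(n^{d/2}\operatorname{vol}(\Upsilon_n')\le\mathcal V\big)\to1,$$
*then $\mathcal V\ge\mathcal V^*$. In particular, no such constant exists if A4 fails.*

The proof is in Appendix E. The bound applies to each individual Gaussian loop, with no regularity assumption on the method. DCS attains it in every such loop that satisfies A4. Hence the information available to distribution-free methods is $\mathcal I$, even where $\mathcal I_{\rm CR}$ is larger.

## 6. Ellipsoidal Outer Approximation

Let $\Phi_{k,i}$ be the $i$th row of $\Phi_k$. For $k\in K$ define
$$\alpha_k\doteq\varrho\sum_i\|\Psi_{k,i}\|\,\|\Phi_{k,i}\|,\qquad q_k\doteq\alpha_k+\sum_i\|X_{k,i}(\tilde\theta)\|,$$
and let both be zero outside $K$. Put $\bar q_k\doteq\sum_{l=0}^{2\nu}q_{k-l}$, and define $\chi$ by $\mathbb P(\|\gamma\|>\chi)=\kappa/2$. The following conditions can be checked directly.

- **C1.** $\sum_k\bar q_k^{\,3}\le\kappa^{5/2}/6$ and $\max_kq_k\le\kappa^{3/2}/(4d_y(\nu+1))$.
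- **C2.** $\sum_{|j-k|\le\nu}q_j\alpha_k\le\kappa/4$, $\;V_n(\tilde\theta)\succeq(1-\kappa/2)I$, and $V_k(\tilde\theta)\preceq(1+\kappa/2)I$ for all $k$.
- **C3.** $J$ is invertible and $\sigma_{\min}(J)\,(\varrho-\|\hat\theta-\tilde\theta\|)>c+2\chi$.
- **C4.** $2\kappa\le U\le1-2\kappa$.

**Theorem 4.** *For any data and any $U$ satisfying C1–C4,*
$$\mathcal E_n\big(c-\sqrt{3\kappa}\,\chi\big)\subseteq\Upsilon_n\subseteq\mathcal E_n\big(c+\sqrt{3\kappa}\,\chi\big).$$

The proof is in Appendix C. Let $\hat\Upsilon_n$ be the larger ellipsoid if C1–C4 hold, and $\mathbb R^d$ otherwise. By Theorem 1, $\mathbb P(\theta^*\in\hat\Upsilon_n)\ge p$ for every $n$, under A1 and A2 alone. Computing $\hat\Upsilon_n$ takes only linear algebra and two chi-square quantiles.

Appendix D shows that under A1–A4 the conditions eventually hold almost surely, so $\hat\Upsilon_n$ also has the limiting volume $\mathcal V^*$. They are worst-case conditions and will typically hold only for very large samples. The exact region $\Upsilon_n$ does not depend on them.

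## 7. An Analytical Example

Consider the scalar loop
$$x_{k+1}=ax_k+bu_k+w_k,\qquad y_k=x_k+v_k,\qquad u_k=Fy_k+r_k+\sqrt{1-\tau}\,f_k .$$
The sequences $w,v,r,f$ are independent, white and Gaussian, with $\operatorname{Var}r_k=\tau\in[0,1]$ and $\operatorname{Var}f_k=1$. Thus $\tau$ is the fraction of the excitation that is recorded as a reference. The input $u_k$ itself is always observed.

Let $\theta=(a,b)$, with true values $a=0$ and $b\ne0$, and let $|bF|<1$. Then $\Phi_k=(y_{k-1},u_{k-1})$, and $\varepsilon_k=w_{k-1}+v_k$ is white with some variance $\sigma_0^2>0$.

By Lemma 1, $\mathcal I$ is obtained by removing from $\Phi_k$ its components along $e_{k-1}$ and $f_{k-1}$. For $\mathcal I_{\rm CR}$ only $e_{k-1}$ is removed. With $\omega=b^2\,\mathbb Eu_0^2$,
$$\mathcal I=\frac1{\sigma_0^2}\begin{bmatrix}\omega&F\omega\\F\omega&F^2\omega+\tau\end{bmatrix},\qquad\mathcal I_{\rm CR}=\frac1{\sigma_0^2}\begin{bmatrix}\omega&F\omega\\F\omega&F^2\omega+1\end{bmatrix}.$$
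The optimal distribution-free region therefore has exactly $\tau^{-1/2}$ times the limiting area of the PEM ellipse. The law of the input–output data does not depend on $\tau$.

At $\tau=0$, PEM still converges at the rate $n^{-1/2}$. However, for any multiple $\delta$ of $(-F,1)$, equation (6) holds with $\mu=0$ and $\mathcal N_e=0$. Step 1 of Appendix E then applies for every $n$, with no change of measure. Every distribution-free region contains each point of the line $\theta^*+\mathbb R(-F,1)$ with probability at least $p$.

The reason is that an unknown controller could be reacting to a feature of the measurement that carries information about the hidden process noise. Input variation that looks exogenous need not be exogenous.

## 8. Conclusions

Exact distribution-free confidence regions exist for partially observed linear systems under unknown feedback, and they can have the optimal limiting volume. That volume is determined by the optimal IV information. It equals the Cramér–Rao volume when the excitation is recorded, and it can be arbitrarily larger otherwise.

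The convergence results concern stationary linear loops and are asymptotic. Performance at moderate sample sizes has not been assessed here. The lower bound is for Gaussian data, so particular non-Gaussian noises may allow smaller regions.

## Appendix A. Proof of Lemma 1

Expand both residuals in $\mathbb E[\psi_{0,i}\varepsilon_{0,i}\psi_{l,j}\varepsilon_{l,j}]$ by (3). In each resulting term, each instrument depends only on the excitation and on noises earlier than the noise it multiplies. If the two noise times differ, the later noise is centred and independent of the other factors, so the term vanishes. If they agree, the expectation factorizes. Thus
$$\mathbb E[\psi_{0,i}\varepsilon_{0,i}\psi_{l,j}\varepsilon_{l,j}]=\mathbb E[\psi_{0,i}\psi_{l,j}]\;\mathbb E[\varepsilon_{0,i}\varepsilon_{l,j}]. \tag{9}$$
Since $\mathbb E[\varepsilon_0\varepsilon_l^{\rm T}]=\sum_j\mathcal C_j\mathcal C_{j+l}^{\rm T}$, it follows that
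$$\sigma^2(\psi)=\mathbb E\|T\psi\|^2,\qquad T\psi\doteq\sum_{l=0}^\nu\mathcal C_l^{\rm T}\psi_l .$$

As $\mathcal C$ is short, $T\psi\in\mathcal H_{-1}^{d_y}$. As $\mathcal C$ is nonsingular on the unit circle, $\sigma(\cdot)$ is equivalent to the $L^2$ norm. The Riesz representation theorem gives a unique instrument $\psi^\delta$, linear in $\delta$, for which $\mu_0=T\psi^\delta$ satisfies
$$\mathbb E[(T\psi)^{\rm T}\mu_0]=\mathbb E[\psi_0^{\rm T}\Phi_0\delta]\quad\text{for all instruments }\psi. \tag{10}$$
Completing the square yields
$$2\,\mathbb E[\psi_0^{\rm T}\Phi_0\delta]-\sigma^2(\psi)=\sigma^2(\psi^\delta)-\sigma^2(\psi-\psi^\delta). \tag{11}$$
Hence $\delta^{\rm T}\mathcal I\delta=\mathbb E\|T\psi^\delta\|^2$.

By stationarity, the left side of (10) equals $\mathbb E[\psi_0^{\rm T}\mathcal C(z)\mu_0]$. For $\mu_0\in\mathcal H_{-1}^{d_y}$, condition (10) therefore says that the $i$th coordinate of $\mathcal C(z)\mu_0-\Phi_0\delta$ lies in
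$$\mathcal H_0\ominus\mathcal H_{-\nu_i-1}=\operatorname{span}\{\zeta_{-\nu_i},\dots,\zeta_0\}$$
for every $i$. This is (6).

Any solution of (10) differs from $T\psi^\delta$ by a vector orthogonal to the range of $T$. So $\mu^\delta=T\psi^\delta$ is the minimizer. Finally, $\Phi_0$ does not contain $u_0$, and $y_0$ is a linear function of $e_0$ and elements of $\mathcal H_{-1}$. Hence $\Phi_0\perp f_0$ and $\mathcal N_f(0)=0$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Any prescribed states and outputs are produced by the noise values $\bar\xi_k=(x_{k+1}-ax_k,\;y_k-x_k)$. Let $s_k$ be independent fair signs.

(a) Fix $y$, choose arbitrary states with $x_0=0$, and let $\xi_k=s_k\bar\xi_k$. The output law has finite support and an atom at $y$. The transformation must therefore map $y$ into this support.

Constant signs give the outputs $\pm y$. Otherwise, at the first $k$ with $s_k\ne s_0$, the output is $s_0(2x_k-y_k)$. By taking all $x_k$, $k\ge1$, large, we move every support point other than $\pm y$ outside any given ball. So the image of $y$ is concentrated on $\{y,-y\}$.

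(b) Let $\phi(y)\in[0,1]$ be the inclusion probability given $y$. Suppose it depends only on $y_0,\dots,y_k$, which is true for $k=n$.

Prescribe $x_0,\dots,x_k$ and $y_0,\dots,y_{k-1}$, and let $\xi_j=s_j\bar\xi_j$ for $j<k$. Let $\xi_k=(0,s_kt)$ if $\xi_j=\bar\xi_j$ for all $j<k$, and $\xi_k=0$ otherwise. Let all later noises vanish. This sequence is conditionally symmetric. Comparing its coverage with the case $t=0$ gives
$$\phi(\dots,x_k+t)+\phi(\dots,x_k-t)=2\phi(\dots,x_k)\quad\text{for all }x_k,t .$$
Thus $\phi$ is affine along every arithmetic progression in its last argument. Being bounded, it does not depend on that argument. Backward induction gives $\phi\equiv p$. ∎

**Proof of Theorem 1.** Put $M_k=\min\{P_k,1-P_k\}$. We claim that
$$|P_k-P_{k-1}|\le M_{k-1}/(2\nu+2).$$
If this holds at all earlier times, then all earlier $M_j$ are positive and
$$M_{k-1}\ge\Big(1-\frac1{2\nu+2}\Big)^\nu M_{k-\nu-1}\ge\tfrac12M_{k-\nu-1}.$$
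By (8), $|P_k-P_{k-1}|\le M_{k-\nu-1}/(4\nu+4)$, which proves the claim. Hence $P_n\in(0,1)$.

Now take $\theta=\theta^*$ and $k\in K$. The gap between $K_0$ and $K$ makes all pilot quantities $\mathcal F_{k-\nu-1}$-measurable. Therefore $t$, $\Psi_{k,i}$, $\lambda_{k-\nu-1}$ and $\beta_{k-\nu-1}$ are $\mathcal F_{k-\nu_i-1}$-measurable.

Given this $\sigma$-algebra, the $i$th summand in (8) is a bounded odd function of $\varepsilon_{k,i}$. Its mean is zero by (4). Consequently,
$$\mathbb P(\theta^*\in\Upsilon_n)=\mathbb P\big(U\le P_n(\theta^*)\big)=\mathbb EP_n(\theta^*)=p.\qquad∎$$

## Appendix C. Proof of Theorem 4 (Outer Approximation)

**Lemma 2.** *Suppose that $V_k\preceq(1+\kappa)I$ and $\sum_{l=0}^{2\nu}\|X_{k-l}\|\le\bar q_k\le\sqrt\kappa$ for all $k$. Then, for all $k$,*
$$\Big|g(V_k,S_k)-p-\sum_{j\le k}\lambda_{j-\nu-1}^{\rm T}X_j\Big|\le3\kappa^{-3/2}\sum_{j\le k}\bar q_j^{\,3}.$$

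*Proof.* On the convex set $V\preceq(1+\kappa)I$, the function $g(V,\cdot)-\frac12$ is the convolution of a function bounded by $\frac12$ with the normal density of covariance $\kappa I$. The $m$th Hermite polynomial has second moment $m!$. So the $m$th derivative in $s$, as a symmetric multilinear form, has norm at most
$$D_m\doteq\tfrac12\sqrt{m!}\;\kappa^{-m/2}.$$
We also have the heat equation $\frac{d}{dt}g(V+t\Delta,s)=-\frac12\operatorname{tr}\big(\Delta\,\nabla^2g(V+t\Delta,s)\big)$.

Fix $j$ and abbreviate
$$X=X_j,\quad q=\bar q_j,\quad(V,S)=(V_{j-1},S_{j-1}),\quad(V^-,S^-)=(V_{j-\nu-1},S_{j-\nu-1}).$$
Put $R=S-S^-$ and $H=\nabla^2g(V,S)$. Then
$$\Delta\doteq V_j-V=XX^{\rm T}+XR^{\rm T}+RX^{\rm T}.$$
Both $\|X\|$ and $\|R\|$ are at most $q$. The nuclear norms of $\Delta$ and $V-V^-$ are at most $q^2$.

Write $\pm x$ for a term of modulus at most $x$. Taylor's formula and the heat equation give
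$$\begin{aligned}
g(V,S+X)-g(V,S)&=\nabla g(V,S)^{\rm T}X+\tfrac12X^{\rm T}HX\pm\tfrac16D_3q^3,\\
g(V+\Delta,S+X)-g(V,S+X)&=-\tfrac12X^{\rm T}HX-R^{\rm T}HX\pm\big(\tfrac12D_3q^3+\tfrac18D_4q^4\big),\\
\nabla g(V,S)^{\rm T}X-\nabla g(V,S^-)^{\rm T}X&=R^{\rm T}HX\pm\tfrac12D_3q^3,\\
\nabla g(V,S^-)^{\rm T}X-\nabla g(V^-,S^-)^{\rm T}X&=\pm\tfrac12D_3q^3 .
\end{aligned}$$
On adding these four equations, all terms containing $H$ cancel. Using $q\le\sqrt\kappa$, we obtain
$$\big|g(V_j,S_j)-g(V_{j-1},S_{j-1})-\lambda_{j-\nu-1}^{\rm T}X_j\big|\le\tfrac53D_3q^3+\tfrac18D_4q^4\le3\kappa^{-3/2}q^3 .$$
Summing over $j$ proves the lemma. ∎

**Proof of Theorem 4.** Fix any $\theta$ and put $\delta=t(\theta-\tilde\theta)$. Then $\|\delta\|\le\varrho$, with equality if $t<1$, and
$$X_{k,i}(\theta)=tX_{k,i}(\tilde\theta)-\Psi_{k,i}\Phi_{k,i}\delta .$$
It follows that $\sum_i\|X_{k,i}(\theta)\|\le q_k$ and
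$$\big\|V_k(\theta)-t^2V_k(\tilde\theta)\big\|\le2\sum_{|j-l|\le\nu}q_j\alpha_l . \tag{12}$$
By C2, the right side is at most $\kappa/2$, so $V_k(\theta)\preceq(1+\kappa)I$ for all $k$. By C1, Lemma 2 applies, and its error bound is at most $\kappa/2$.

No payoff in (8) is changed by clipping. Indeed, suppose this is true before time $k$. Then each earlier $P_j$ is within $\kappa/2$ of $g(V_j,S_j)\in[\kappa,1-\kappa]$. By C1,
$$|\lambda_{k-\nu-1}^{\rm T}X_{k,i}|\le D_1q_k\le\frac{\kappa}{8d_y(\nu+1)}\le\beta_{k-\nu-1},$$
which completes the induction. Therefore $|P_n-g(V_n,S_n)|\le\kappa/2$.

If $(1+2\kappa)I-V_n\preceq s^2I$, the definitions of $g$ and $\chi$ now give
$$\|S_n\|>c+s\chi\ \Longrightarrow\ P_n<2\kappa,\qquad\quad\|S_n\|\le c-s\chi\ \Longrightarrow\ P_n\ge1-2\kappa .$$
By C4, $\theta$ is rejected in the first case and accepted in the second. Note also that
$$S_n=tJ(\hat\theta-\theta)=J\big(t(\hat\theta-\tilde\theta)-\delta\big).$$

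If $t<1$, then C2 and (12) allow $s=2$, while C3 gives $\|S_n\|>c+2\chi$. Such a $\theta$ belongs neither to $\Upsilon_n$ nor to the smaller ellipsoid.

If $t=1$, then $V_n(\theta)\succeq(1-\kappa)I$. We may take $s=\sqrt{3\kappa}$, and $\|S_n\|=\|J(\theta-\hat\theta)\|$. Both inclusions follow. ∎

## Appendix D. Proof of Theorem 2 (Asymptotic Shape)

We write $\tilde O(a_n)$ for a quantity that is almost surely $O(a_n\log^Cn)$ for some constant $C$. Put
$$m_k=Z_k\varepsilon_k,\qquad G=\mathbb E[Z_0\Phi_0],\qquad\Omega=\sum_{|l|\le\nu}\mathbb E[m_0m_l^{\rm T}].$$
These depend on $n$ through $L$. Their dimensions are $O(L)$, and $\mathbb Em_k=0$.

*Step 1: sample moments.* Uniformly over intervals of summation in $[0,n]$ and over $0\le l\le\nu$, we claim that
$$\sum m_k,\qquad\sum(Z_k\Phi_k-G),\qquad\sum\big(m_km_{k-l}^{\rm T}-\mathbb E[m_km_{k-l}^{\rm T}]\big)\quad\text{are }\tilde O(\sqrt n), \tag{13}$$
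$$\sum\big(\|m_k\|^4+\|Z_k\|^2\|\Phi_k\|^2\big)=\tilde O(n). \tag{14}$$

Let $Q_k$ be an entry of a summand in (13). It is a function of the i.i.d. sequence formed by the noise and the driver in A3(c). Following [22], let $\Delta_j$ be the $L^2$ change of $Q_0$ when the $j$th term of that sequence is resampled.

The coordinates of $(y,u,r,\varepsilon)$ are linear processes with summable coefficients, so their $L^4$ changes are summable over $j$. Each nonzero entry of $m_k$ is a product of two such coordinates, which depend on disjoint independent variables. Its $L^4$ norm and the sum of its $L^4$ changes are therefore bounded uniformly in the lags. Hölder's inequality gives $\sum_j\Delta_j=O(1)$, again uniformly in the lags.

Let $\Pi_j$ be the difference of the conditional expectations given that sequence up to times $j$ and $j-1$. Then $Q_k=\sum_j\Pi_{k+j}Q_k$ and $\|\Pi_{k+j}Q_k\|_{L^2}\le\Delta_j$. For fixed $j$, these terms are martingale differences in $k$. Doob's inequality shows that the maximal partial sum of $Q_k$ over $[0,n]$ has $L^2$ norm $O(\sqrt n)$.

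At $n=2^i$, there are $O(i^2)$ entries with lag depth at most $3\log n$. Chebyshev's inequality with threshold $i^22^{i/2}$ and the Borel–Cantelli lemma prove (13). Markov's inequality proves (14) in the same way. Eventually $K_0\subset[0,2n_0]$ and $L\le3\log(2n_0)$, so both estimates also hold on $K_0$ with $n_0$ in place of $n$.

*Step 2: population instruments.* For a vector $a$, the random vector $\psi(a)=Z_0^{\rm T}a$ is an instrument, and $a^{\rm T}\Omega a=\sigma^2(\psi(a))\ge0$. Put $W=(\Omega+L^{-1}I)^{-1}G$, so that $W=\tilde O(1)$.

By (11), $a=W\delta$ minimizes
$$\sigma^2\big(\psi(a)-\psi^\delta\big)+\|a\|^2/L .$$
Instruments with finitely many lags are dense, so this minimum tends to zero. Thus $\psi(W\delta)\to\psi^\delta$ in $L^2$, and
$$W^{\rm T}\Omega W\to\mathcal I,\qquad W^{\rm T}G\to\mathcal I .$$

The matrix $G^{\rm T}G$ is nondecreasing in $L$. A vector in its kernel for all $L$ lies in the kernel of $\mathcal I$, by (5) and density. By A4, $\sigma_{\min}(G)$ is eventually bounded away from zero.

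*Step 3: the estimates.* Step 1 on $K_0$ shows that $\hat G-G$ and
$$\tilde\theta-\theta^*=\hat G^\dagger n_0^{-1}\sum_{K_0}m_k$$
are $\tilde O(n^{-1/4})$. By (14) and the Cauchy–Schwarz inequality, replacing $\tilde\theta$ by $\theta^*$ changes $\hat\Omega$ by $\tilde O(n^{-1/4})$. Hence $\hat\Omega-\Omega$ and $\hat W-W$ are $\tilde O(n^{-1/4})$ as well.

For large $n$ we thus have $\Psi_k=N^{-1/2}RZ_k$, where
$$R=(\hat W^{\rm T}\hat\Omega\hat W)^{-1/2}\hat W^{\rm T}=\tilde O(1),\qquad R\Omega R^{\rm T}=I+\tilde O(n^{-1/4}).$$
By (13) and $N/n\to1$,
$$J/\sqrt n\to\mathcal I^{1/2},\qquad J(\hat\theta-\theta^*)=N^{-1/2}R\sum_Km_k=\tilde O(1). \tag{15}$$
So $\hat\theta-\theta^*=\tilde O(n^{-1/2})$. The left side of C3 grows like $n^{3/8}$, whereas $\chi=O(\sqrt{\log(1/\kappa)})$. Thus C3 eventually holds.

*Step 4: the other conditions.* By (14), $\sum\alpha_k^2=\tilde O(n^{-1/4})$ and $\max\|m_k\|=\tilde O(n^{1/4})$. Eventually $\|\tilde\theta-\theta^*\|\le\varrho$, and then
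$$q_k\le2\alpha_k+\tilde O(n^{-1/2})\|m_k\| .$$
Hence $\sum q_k^2=\tilde O(1)$, and each of $\max q_k$, $\sum\bar q_k^{\,3}$ and $\sum_{|j-k|\le\nu}q_j\alpha_k$ is $\tilde O(n^{-1/8})$.

Applying (12) at $\theta^*$, where $t=1$, and then (13), we obtain
$$V_k(\tilde\theta)=\frac{|K\cap[0,k]|}{N}\,I+\tilde O(n^{-1/8})$$
uniformly in $k$. Since $\kappa$ is of order $1/\log n$, conditions C1 and C2 eventually hold. So does C4, because $U$ is fixed.

Finally, $c\to c_p$ and $\sqrt\kappa\,\chi\to0$. Theorem 4 now gives all the almost sure claims.

*Step 5: normality.* By (9), the variance of
$$N^{-1/2}\sum_K\big(\psi(W\delta)-\psi^\delta\big)_k^{\rm T}\varepsilon_k$$
tends to zero. Together with Step 3, this gives
$$N^{-1/2}\,\delta^{\rm T}\hat W^{\rm T}\sum_Km_k=N^{-1/2}\sum_K(\psi^\delta_k)^{\rm T}\varepsilon_k+o_{\mathbb P}(1).$$
Insert (3) and collect the coefficient of each $\xi_j$. Up to finitely many boundary terms, the last sum consists of stationary ergodic martingale differences with variance $\sigma^2(\psi^\delta)=\delta^{\rm T}\mathcal I\delta$. The martingale central limit theorem and (15) complete the proof. ∎

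## Appendix E. Proof of Theorem 3 (Optimality)

The first lemma shows that a distribution-free method remains valid when the controller's randomness also enters the process noise, although A2 does not allow this.

**Lemma 3.** *Let $(e_k',f_k)$, $0\le k\le n$, be i.i.d. standard normal vectors, independent of $\mathcal G$. Consider (1) with parameter $\theta$, with $w_k$ linear in $(e_k',f_k)$, and with $v_k=Re_k'$ for an invertible $R$. Let $x_0$ and $r$ be $\mathcal G$-measurable, and let $u_k$ be a function of $\mathcal G$, $y_0,\dots,y_k$ and $f_0,\dots,f_k$. Then $\mathbb P(\theta\in\Upsilon_n')\ge p$.*

*Proof.* Divide $[0,\infty)$ into $m$ intervals of equal probability for the modulus of a standard normal variable. Let $j(e)$ be the index of the interval containing $|e^{(1)}|$, where $e^{(1)}$ is the first coordinate of $e$. For vectors $\gamma_1,\dots,\gamma_m$ of the dimension of $f_k$, define the odd function
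$$F(e)=\operatorname{sign}(e^{(1)})\,\gamma_{j(e)} .$$

Replace $f_k$ by $F(e_k')$ in both the noise and the input. The noises are now i.i.d. and symmetric. From $x_k$ and $y_k$ one computes $e_k'=R^{-1}(y_k-Cx_k)$, and then $F(e_k')$, $w_k$, $u_k$ and $x_{k+1}$. By induction, $u_k$ is a function of $\mathcal G,y_0,\dots,y_k$. So A1 and A2 hold, and the coverage is at least $p$ for every choice of $\gamma_1,\dots,\gamma_m$.

Now average over independent standard normal $\gamma_1,\dots,\gamma_m$. Condition on $\mathcal G$ and $e_0',\dots,e_n'$. If the indices $j(e_k')$ are distinct, the vectors $F(e_k')$ are i.i.d. standard normal, exactly like the $f_k$. Two indices coincide with probability at most $(n+1)^2/m$. The original coverage is therefore at least $p-(n+1)^2/m$. Let $m\to\infty$. ∎

**Proof of Theorem 3.** Under the Gaussian law $\mathbb P$, the vectors $\zeta_0,\zeta_1,\dots$ are i.i.d. standard normal and independent of $\mathcal G\doteq\sigma(\mathcal H_{-1})$.

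*Step 1: local alternatives.* Fix $h\in\mathbb R^d$ and put $\delta=h/\sqrt n$ and $\theta=\theta^*+\delta$. Take $\mu^\delta,\mathcal N_e,\mathcal N_f$ from Lemma 1. For large $n$, the matrix $\mathcal C'\doteq\mathcal C+\mathcal N_e$ is nonsingular on $|z|\le1$. Define
$$\mu_k'\doteq\mathcal C'(z)^{-1}\mathcal C(z)\mu_k^\delta\in\mathcal H_{k-1}^{d_y},\qquad e_k'\doteq e_k-\mu_k' .$$
Then $\|\mu_0'-\mu_0^\delta\|_{L^2}=O(1/n)$. By (6),
$$\varepsilon_k(\theta)=\mathcal C(z)e_k-\Phi_k\delta=\mathcal C'(z)e_k'+\mathcal N_f(z)f_k. \tag{16}$$

We next realize the same data as a trajectory of the system with parameter $\theta$. Using the coefficients $\mathcal A_l,\mathcal B_l$ at $\theta$, set
$$v_k'=\mathcal A_0^{-1}\mathcal C_0'e_k',\qquad(w_k')^{i,l}=\big(\mathcal C_l'e_k'+\mathcal N_{f,l}f_k-\mathcal A_lv_k'\big)_i ,$$
$$(x_k')^{i,l}=\sum_{j=l}^{\nu_i}z^{\,j-l+1}\Big[\big(\mathcal B_ju_k-\mathcal A_j(y_k-v_k')\big)_i+(w_k')^{i,j}\Big].$$
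Equation (16), shortness and $\mathcal N_f(0)=0$ give $(x_k')^{i,1}=(\mathcal A_0(y_k-v_k'))_i$. The state recursion in (2) follows by splitting off the term $j=l$. Thus $(x',u,y,w',v')$ satisfies (1) with parameter $\theta$.

The state $x_0'$ is $\mathcal G$-measurable. The coordinates of $\eta_k$ lie in $\mathcal D_{-1}+\operatorname{span}\{f_0,\dots,f_k\}$, so by A3(b) the input has the form required in Lemma 3.

Define a new law by its density with respect to $\mathbb P$,
$$\Lambda_n(h)\doteq\exp\sum_{k=0}^n\Big((\mu_k')^{\rm T}e_k-\tfrac12\|\mu_k'\|^2\Big).$$
Successive conditioning shows that, under this law, the vectors $(e_k',f_k)$, $0\le k\le n$, are i.i.d. standard normal and independent of $\mathcal G$. With $H_n\doteq\sqrt n(\Upsilon_n'-\theta^*)$, Lemma 3 gives
$$\mathbb E\big[\Lambda_n(h)\,\mathbb I(h\in H_n)\big]\ge p\quad\text{for all large }n. \tag{17}$$

*Step 2: the Gaussian limit.* Define $\Delta_n\in\mathbb R^d$ by $h^{\rm T}\Delta_n=n^{-1/2}\sum_{k=0}^n(\mu_k^h)^{\rm T}e_k$, and put
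$$\ell(h,x)\doteq\exp\big(h^{\rm T}x-\tfrac12h^{\rm T}\mathcal Ih\big).$$
By Lemma 1 and the martingale central limit theorem, $\Delta_n$ converges in law to a centred normal vector $\Delta$ with covariance $\mathcal I$. The ergodic theorem and the bound on $\mu'-\mu^\delta$ give $\Lambda_n(h)-\ell(h,\Delta_n)\to0$ in probability. The variables $\Lambda_n(h)$ are uniformly integrable, because they are nonnegative and both they and their limit have mean one.

For $b>0$ put
$$Q_n(h)\doteq\mathbb E\Big[\ell(h,\Delta_n)\,\mathbb I\big(h\in H_n,\ \|\Delta_n\|\le b,\ \operatorname{vol}H_n\le\mathcal V\big)\Big].$$
By (17), uniform integrability and the assumption on the volume,
$$\liminf_nQ_n(h)\ge p-\mathbb E\big[\ell(h,\Delta)\,\mathbb I(\|\Delta\|>b)\big]. \tag{18}$$

*Step 3: averaging.* Let $\pi$ be the centred normal law with covariance $s^2I$. The measure $\ell(h,x)\,\pi(dh)$ equals a constant $M(x)$ times a normal law with covariance $(\mathcal I+s^{-2}I)^{-1}$. The function $M$ is continuous, and $\mathbb EM(\Delta)=1$.

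Let $p_s$ be the largest probability that this normal law gives to a set of volume $\mathcal V$. It does not depend on $x$. By Fubini's theorem,
$$\limsup_n\int Q_n\,d\pi\le p_s\limsup_n\mathbb E\big[M(\Delta_n)\,\mathbb I(\|\Delta_n\|\le b)\big]\le p_s .$$
Integrate (18), apply Fatou's lemma, and let $b\to\infty$. This gives $p_s\ge p$.

Among sets of a given volume, a normal law gives the most mass to a superlevel set of its density. Therefore
$$\mathcal V\ge\operatorname{vol}\{h:h^{\rm T}(\mathcal I+s^{-2}I)h\le c_p^2\}.$$
Letting $s\to\infty$ yields $\mathcal V\ge\mathcal V^*$. ∎
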